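# Honest confidence intervals for the population lasso: equivalence with simultaneous inference and the hardness of improving on Scheffé's bound

Claude

*Autonomous unpublished manuscript*

**Summary.** The population lasso minimizes the expected lasso criterion. We study intervals for its coefficients that are honest, i.e. valid at every parameter value, when the dimension $p$ grows. The setting is a Gaussian linear model with $N\ge 2p$ observations and a penalty of at least $\sqrt{p/N}$. The design covariance is known, with bounded diagonal and eigenvalues bounded away from zero. For each such design, we show that the minimax length equals, up to logarithmic factors, the width of simultaneous post-selection inference over all submodels. Scheffé's method bounds this width within a factor of order $\sqrt p$. We prove that approximating it, or the post-selection inference constant, within $p^{1/2-\epsilon}$ is NP-hard, even for a bounded condition number. Intervals whose length depends on the data meet a further barrier. On an explicit, nearly orthogonal design there are parameters at which an honest interval returns the single point zero. Unless NP $\subseteq$ BPP, every honest polynomial time interval has nearly the Scheffé length at some of these parameters, for infinitely many $p$.

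*Keywords:* Computational lower bounds; Confidence intervals; Minimax length; Moment matching; Population lasso; Post-selection inference

## 1. Introduction

The lasso is biased for the regression coefficients, but it is the natural estimator of the minimizer of its own expected criterion,

$$\beta=\arg\min_b\ \tfrac12E(Y-X^Tb)^2+\lambda\|b\|_1. \tag{1}$$

Lu *et al.* (2017) proposed this *population lasso* as a target of inference. For fixed $p$ and $\lambda$ they derived a piecewise Gaussian limit and obtained intervals by simulating from it. Their intervals can collapse to $\{0\}$, which certifies that a variable is excluded. They left growing dimensions open.

Lu *et al.* (2017) presented their approach as an alternative to simultaneous inference, bias correction and conditioning. The first of these, the post-selection inference (PoSI) of Berk *et al.* (2013), has two well-known costs. Its intervals can be of order $\sqrt p$ times longer than the usual ones, and its critical constant is computed by enumerating submodels. The population lasso appears to escape both, since it is a single parameter defined by a convex program. We show that, when coverage must be uniform, it escapes neither. Our results, for the Gaussian model and the range of penalties specified in Section 2, are as follows.

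(a) For every design with bounded variances and smallest eigenvalue bounded below, the minimax length of an honest interval for $\beta_j$ is the PoSI width for variable $j$, up to powers of $\log p$. The plug-in estimator attains this rate, so no bias correction gains more than logarithmic factors (theorem 1).

(b) It is NP-hard to distinguish well-conditioned designs whose PoSI constant is at most $p^\epsilon$ from those whose constant is at least $p^{1/2-\epsilon}$. The same holds for $\sqrt N$ times the minimax length. Scheffé's bound shows that the exponent $\frac12$ is the best possible (theorem 2).

(c) Unless NP $\subseteq$ BPP, honest polynomial time intervals cannot adapt to easy parameter values, even on one fixed sequence of nearly orthogonal designs. They must sometimes have length $p^{1/2-\epsilon}/\sqrt N$ where an exhaustive search honestly returns $\{0\}$ (theorem 3).

Berk *et al.* (2013) showed that the PoSI constant ranges between the orders $\sqrt{\log p}$ and $\sqrt p$, and Bachoc *et al.* (2018) bounded it under restricted isometry. Kuchibhotla *et al.* (2020) avoided enumeration by an $\ell_1$–$\ell_\infty$ inequality, which we also use. Zrnic and Fithian (2024) restricted the correction to plausible selections, and Ewald and Schneider (2018) built honest lasso-based sets for the regression coefficients. These works concern unpenalized targets. For solutions of stochastic programs, Duchi and Ruan (2021) developed an optimality theory in fixed dimension under strict complementarity. Our statistical lower bounds use the moment matching method of Lepski *et al.* (1999) and Cai and Low (2011), with an extrapolation argument like that of Wu and Yang (2019).

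On the computational side, Li *et al.* (2026) proved APX-hardness for Lipschitz constants of parametric quadratic programs, and Fu (1997) proved inapproximability of the related structured singular value. We know of no earlier inapproximability result for the PoSI constant. Statistical–computational gaps have been derived from planted clique hypotheses (Berthet and Rigollet, 2013), for ill-conditioned sparse regression (Zhang *et al.*, 2014), and for robust confidence sets in the statistical query model (Diakonikolas *et al.*, 2026). Theorem 3 rests on a worst-case hypothesis and covers all polynomial time methods, for a condition number tending to 1. Its encoding of a combinatorial problem by rectified linear units follows an idea from neural network verification (Katz *et al.*, 2017).

Section 2 gives the assumptions and two lemmas. Section 3 determines the minimax length, and Section 4 treats computation. Examples and a discussion follow. All proofs are in the appendices.

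We write $\|\cdot\|$ for the Euclidean or operator norm, $e_j$ for a co-ordinate vector and $1_S$ for the indicator vector of $S$. The positive and negative parts of $x$ are $x_+$ and $x_-$, and $|I|$ is the length of an interval $I$. The level $\alpha\in(0,\frac12)$ is fixed. Unless stated otherwise, positive constants $c$ and $C$ depend only on $\alpha$ and on the $\kappa$ of assumption 2.

## 2. Problem transformations

### 2.1. The model

*Assumption 1.* We observe $\mathbf X$ and $y=\mathbf X\gamma+\varepsilon$, where $\gamma\in\mathbb R^p$ is arbitrary, $\varepsilon\sim\mathcal N(0,I_N)$, $p\ge2$ and $N\ge2p$. For a known positive definite $\Sigma$, either

(a) $\mathbf X$ is fixed and $\mathbf X^T\mathbf X=N\Sigma$, or

(b) the rows of $\mathbf X$ are independent $\mathcal N(0,\Sigma)$ vectors, independent of $\varepsilon$.

*Assumption 2.* We have $\Sigma_{ii}\le1$ for all $i$, $\Sigma\succeq\kappa I$ for some $\kappa>0$, and $\lambda\ge\sqrt{p/N}$.

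The largest eigenvalue may be of order $p$, as in factor models. Any fixed $\lambda$ is allowed once $p/N$ is sufficiently small. Our lower bounds apply *a fortiori* to intervals that must be honest over a larger model, for instance with $\Sigma$ unknown.

Put $\theta=\Sigma\gamma$. Problem (1) amounts to minimizing $\frac12b^T\Sigma b-\theta^Tb+\lambda\|b\|_1$. Its solution $\beta(\theta)$ is characterized by

$$\theta-\Sigma\beta\in\lambda\,\partial\|\beta\|_1. \tag{2}$$

Let $\hat\gamma$ be the least squares estimator, and set $\hat\theta=\Sigma\hat\gamma$ and $\hat\beta=\beta(\hat\theta)$. In case (a), $\hat\beta$ is the ordinary lasso. In both cases

$$\hat\theta-\theta\overset{d}{=}G/R,\qquad G\sim\mathcal N(0,\Sigma). \tag{3}$$

Here $R^2=N$ in case (a). In case (b), $R^2\sim\chi^2_{N-p+1}$ independently of $G$, by rotational invariance and Hotelling's distribution. In either case $E(R^{-2})\le4/N$.

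An interval $I$ is *honest* for $\beta_j$ if $P_\theta\{\beta_j(\theta)\in I\}\ge1-\alpha$ for all $\theta$. The minimax length for the given $\Sigma$, $N$ and $\lambda$ is

$$L_j=\inf_{I\text{ honest}}\ \sup_\theta E_\theta|I|.$$

### 2.2. The lasso and the least squares submodels

For $j\in S\subseteq\{1,\dots,p\}$ let $w_{jS}=\Sigma_{SS}^{-1}e_j$. The standardized error of the least squares coefficient of variable $j$ in submodel $S$ is

$$Z_{jS}=w_{jS}^TG_S\big/(\Sigma_{SS}^{-1})_{jj}^{1/2}.$$

The PoSI constant $K$ is the $(1-\alpha)$-quantile of $\max_{S}\max_{j\in S}|Z_{jS}|$. The constant $K_j$ for a single variable is the same quantile of $\max_{S\ni j}|Z_{jS}|$. Scheffé's bound is $K_j\le K\le C\sqrt p$. We also need the sensitivity

$$\Lambda_j=\max_{S\ni j}\|w_{jS}\|_1.$$

The first lemma is a standard consequence of piecewise linearity.

**Lemma 1.** For every positive definite $\Sigma$, every $\lambda>0$ and all $\theta,g\in\mathbb R^p$,

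$$|\beta_j(\theta+g)-\beta_j(\theta)|\le\max_{S\ni j}|w_{jS}^Tg_S|.$$

Thus, for any fixed design of full column rank, $\hat\beta_j\pm K_j\{(\Sigma^{-1})_{jj}/N\}^{1/2}$ is honest.

### 2.3. Perturbations that cannot be detected

The next lemma lets us push many variables across the selection boundary without any visible effect on the data. Throughout, $\ell=\lceil\log p\rceil$.

**Lemma 2.** There are distributions $\pi_0$ and $\pi_1$, with rational atoms and weights computable in time polynomial in $\ell$, that have the following properties.

(a) Their first $\ell$ moments agree. The support of $\pi_0$ lies in $[0,1]$. That of $\pi_1$ lies in $[0,1]\cup\{-\ell^{-2}\}$, and $q=\pi_1(\{-\ell^{-2}\})\ge1/7$.

(b) Under assumption 1, let $\gamma=\gamma_0+N^{-1/2}\sum_i\xi_iv_i$, with at most $p$ fixed vectors $v_i$ satisfying $v_i^T\Sigma v_i\le2$. Let the $\xi_i$ be independent, each with law $\pi_0$ or $\pi_1$. Any two assignments of these laws give marginal distributions of the data within total variation distance $C/p$, where $C$ is absolute.

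## 3. Inference for population lasso parameters

**Theorem 1.** Suppose that assumptions 1 and 2 hold. Then, for every $j$,

$$\frac{c\,\Lambda_j}{\log^3p}\ \le\ \sqrt N\,L_j\ \le\ C\,K_j\ \le\ C'\Lambda_j\sqrt{\log p}. \tag{4}$$

The same bounds hold when $L_j$ is replaced by $\sup_\theta E_\theta|\hat\beta_j-\beta_j(\theta)|$, or by the minimax absolute error over all estimators.

The theorem holds design by design. Up to a factor of order $\log^{7/2}p$, covering one population lasso coefficient costs as much as covering the coefficients of that variable in all $2^{p-1}$ submodels. In particular, honest intervals of length $N^{-1/2}$ times a power of $\log p$ exist if and only if $\Lambda_j$ is bounded by a power of $\log p$.

The mechanism is as follows. A variable at the selection boundary has a kink at the scale $N^{-1/2}$, and the kink transmits a bias to $\hat\beta_j$ in proportion to the corresponding entry of $w_{jS}$. These biases can all have the same sign, which explains the $\ell_1$-norm. By lemma 2 their sum cannot be estimated and removed.

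The sensitivity $\Lambda_j$ also controls the ordinary lasso in the model-free setting of Lu *et al.* (2017). Let $\bar\Sigma$ and $\bar\theta$ be the sample versions of $\Sigma=E(XX^T)$ and $\theta=E(XY)$. By condition (2), the lasso $\bar\beta$ equals $\beta\{\bar\theta+(\Sigma-\bar\Sigma)\bar\beta\}$. If all variables are bounded by 1 then $\|\bar\beta\|_1\le1/(2\lambda)$. Lemma 1 and Hoeffding's inequality then bound the error of $\bar\beta_j$ by $O_P\{\Lambda_j(1+\lambda^{-1})\sqrt{\log(p)/N}\}$, for any $p$.

## 4. Computation of confidence intervals

### 4.1. Widths computed from the design

The Scheffé interval $\hat\beta_j\pm C\sqrt{p/N}$ is honest and easy to compute. It can be too long by a factor of order $\sqrt p$. No efficient calculation from the design gives a substantially better guarantee.

**Theorem 2.** For every $\epsilon\in(0,\frac14)$ there is a $\kappa>0$ for which the following problem is NP-hard. Given a rational $p\times p$ matrix $\Sigma$ with all eigenvalues in $[\kappa,1]$, distinguish between the cases

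(a) $K_1\ge p^{1/2-\epsilon}$ and $\sqrt N\,L_1\ge p^{1/2-\epsilon}$;

(b) $K\le p^{\epsilon}$ and $\sqrt N\max_jL_j\le p^{\epsilon}$.

The bounds on the $L_j$ hold for all $N$ and $\lambda$ allowed by assumptions 1 and 2.

Hence, unless P = NP, none of $K$, $K_j$ and $L_j$ can be approximated in polynomial time within a factor $p^{1/2-\epsilon}$, for any $\epsilon>0$. Any valid critical constant that is computable in polynomial time must be nearly as large as Scheffé's on some well-conditioned designs where $p^\epsilon$ would suffice.

The proof represents $w_{jS}$ as a wave in a tree-shaped network, in which the submodel $S$ sets the switches. A Boolean formula is placed at every vertex. If the formula is satisfiable, some submodel lets the wave spread to all the leaves. Otherwise the wave decays quickly for every submodel and every starting point.

### 4.2. Widths computed from the data

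An interval with random length may be short at favourable parameters even when $L_j$ is large. A natural example is

$$I^*=\{\beta_1(\theta'):\|\theta'-\hat\theta\|_\infty\le\tau_p\},\qquad\tau_p=C_\alpha\sqrt{\log(p)/N}.$$

By expression (3), we can choose $C_\alpha$ so that $P(\|\hat\theta-\theta\|_\infty>\tau_p)$ is at most $\alpha$ and tends to 0 as $p\to\infty$. Then $I^*$ is honest. Its end points can be found by solving one linear program for each sign pattern.

A *polynomial time interval* is the output of a possibly randomized polynomial time algorithm. Its input consists of $\Sigma$, $\lambda$, $N$ and the data, rounded to polynomially many bits. Under assumption 1, part (a), the data are the sufficient statistic $\hat\theta$.

**Theorem 3.** Suppose that assumption 1 holds, and fix $\epsilon\in(0,\frac12)$. Let $N=N(p)$ be polynomially bounded and let $\lambda=\lambda(p)\ge\sqrt{p/N}$ be rational, both computable in time polynomial in $p$. Put $\rho_p=p^{1/2-\epsilon}/\sqrt N$. Along an infinite sequence of dimensions there are explicit correlation matrices $\Sigma_p$ with $\|\Sigma_p-I\|\to0$, and finite sets $\Theta_p$, with the following properties.

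(a) For every $\theta$ within Euclidean distance $\rho_p$ of $\Theta_p$ we have $\beta_1(\theta)=0$. Uniformly over these $\theta$,

$$P_\theta(\hat\beta_1=0\text{ and }I^*=\{0\})\to1.$$

(b) Unless NP $\subseteq$ BPP, every polynomial time interval $I$ that is honest for $\beta_1$ under these designs satisfies

$$\limsup_{p\to\infty}\ \max_{\theta\in\Theta_p}P_\theta(|I|\ge\rho_p)\ge1-2\alpha.$$

Part (a) shows that the advantage of $I^*$ is not confined to isolated points. It persists on balls of nearly the Scheffé radius. On these balls the plug-in estimator is exactly right with high probability, and the difficulty lies entirely in certifying that it is right.

Part (b) covers simulation from an estimated piecewise Gaussian law and the bootstrap, with polynomially many draws. It also covers bias corrections and convex relaxations that run in polynomial time. On these designs each such method either fails to be honest or is sometimes nearly as long as the Scheffé interval on $\Theta_p$.

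## 5. Examples

*Example 1.* Let $\Sigma_{ij}=r^{|i-j|}$ with $|r|<1$ fixed, as in the simulations of Lu *et al.* (2017). Every $\Sigma_{SS}^{-1}$ is tridiagonal, so $\Lambda_j\le\sqrt3/\kappa$. Under assumptions 1 and 2, honest intervals of length $O\{\sqrt{\log(p)/N}\}$ exist, however many variables lie on the selection boundary.

*Example 2.* Let $\Sigma=(1-r)I+r11^T$ with $0<r<1$ fixed. The largest eigenvalue is of order $p$, but $\Lambda_j\le2/(1-r)$, and the same conclusion holds.

*Example 3.* Let $X_1$ have correlation $1/(2\sqrt{p-1})$ with each of $p-1$ uncorrelated variables. Berk *et al.* (2013) used designs of this form to obtain large PoSI constants. The eigenvalues lie in $[\frac12,\frac32]$ and $\Lambda_1\ge\frac23\sqrt{p-1}$. By theorem 1 the Scheffé interval for $\beta_1$ is minimax up to logarithms, although $\gamma_1$ can be estimated at the rate $N^{-1/2}$.

## 6. Discussion

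Under our assumptions, replacing a selected model by the population lasso does not remove the worst-case cost of selection. Statistically, the cost is that of simultaneous inference. Computationally, it is hard both to evaluate this cost and to recognize from the data when it need not be paid.

The hard designs are specially constructed, and examples 1 and 2 show that structured designs can be handled directly. We have not determined the exact logarithmic factor in theorem 1, nor treated smaller penalties or nearly singular designs. Theorem 2 concerns widths computed from the design, whereas theorem 3 concerns adaptation to the parameter. They leave open whether an efficient interval with random length can have worst-case length close to $L_j$ for every design without revealing the value of $L_j$.

## Appendix A: Proofs of the lemmas

### A.1. Proof of lemma 1

By condition (2), $\beta(\cdot)$ is continuous. On each of finitely many polyhedra it equals $\Sigma_{SS}^{-1}(\theta_S-\lambda s)$ on a set $S$ and zero elsewhere, for some sign vector $s$. Hence $t\mapsto\beta_j(\theta+tg)$ is piecewise linear, and each slope is either 0 or $w_{jS}^Tg_S$ for some $S\ni j$. Integrate over $t\in[0,1]$. ∎

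### A.2. Proof of lemma 2

Let $a_0,\dots,a_\ell$ be the Lagrange weights for which $f(-1)=\sum_ia_if(i^2)$ for all polynomials $f$ of degree at most $\ell$. Then

$$|a_i|=\prod_{k\ne i}\frac{1+k^2}{|i^2-k^2|}.$$

The product of the denominators is $(\ell!)^2$ for $i=0$. For $i\ge1$ it is $(\ell-i)!(\ell+i)!/2\ge(\ell!)^2/2$. Therefore

$$\sum_i|a_i|\le\prod_{k\ge1}(1+k^{-2})\Big(1+2\sum_{i\ge1}\frac1{1+i^2}\Big)=\cosh\pi<12.$$

Since $\sum_ia_i=1$, we have $\sum_i(a_i)_+<7$. Put $q=1/\sum_i(a_i)_+$. Let $\pi_0$ give mass $q(a_i)_+$ to $i^2/\ell^2$. Let $\pi_1$ give mass $q(a_i)_-$ to $i^2/\ell^2$ and mass $q$ to $-\ell^{-2}$. This proves part (a).

For part (b), condition on $\mathbf X$. Outside an event of probability at most $pe^{-N/2}\le C/p$, all $i$ satisfy $\|\mathbf Xv_i\|^2\le8N$. Change the law of one $\xi_i$ at a time, conditioning on the others. Each step compares two mixtures of $\mathcal N(t\xi_i,1)$ with $t^2\le8$. By the Cauchy–Schwarz inequality relative to $\mathcal N(0,1)$, their squared $L^1$-distance is at most

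$$\iint e^{t^2\xi\xi'}\,d(\pi_1-\pi_0)(\xi)\,d(\pi_1-\pi_0)(\xi')\le4\sum_{k>\ell}\frac{8^k}{k!}\le Cp^{-4}.$$

Summing the distances over at most $p$ steps completes the proof. ∎

We use lemma 2 in the following way. Suppose that $\beta_j=t$ under one prior, and that $\beta_j\ge t+d$ with probability at least $1-\delta_1$ under another. Suppose that the two marginal laws of the data are within total variation distance $\delta_2$. Under the first law, an honest $I$ contains $t$ with probability at least $1-\alpha$, and it meets $[t+d,\infty)$ with probability at least $1-\alpha-\delta_1-\delta_2$. Hence, under the first law,

$$P(|I|\ge d)\ge1-2\alpha-\delta_1-\delta_2. \tag{5}$$

## Appendix B: Proof of theorem 1

*Upper bounds.* Assumption 2 gives $1\le(\Sigma_{SS}^{-1})_{jj}\le1/\kappa$. Thus $|Z_{jS}|\le\Lambda_j\|G\|_\infty$, which implies

$$K_j\le C\Lambda_j\sqrt{\log p},\qquad K\le C\max_j\Lambda_j\sqrt{\log p}. \tag{6}$$

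The variable $\max_S|Z_{jS}|$ has variance at most 1, by the Gaussian Poincaré inequality, and its median lies between $0.6$ and $K_j$. Its mean is therefore at most $CK_j$. Lemma 1 and expression (3) give $\sup_\theta E_\theta|\hat\beta_j-\beta_j|\le CK_j/\sqrt N$.

By Markov's inequality, an estimator with maximal mean absolute error $r$ yields an honest interval of length $2r/\alpha$. This proves the upper bound on $L_j$. It also shows that the lower bound needs to be proved only for $L_j$.

*A parametric lower bound.* For $t\ge0$ and $\theta=t\Sigma e_j+\lambda e_j$, condition (2) gives $\beta=te_j$. The Kullback–Leibler divergence between the models indexed by $t$ and 0 is at most $Nt^2/2$. Taking $t=c/\sqrt N$ in inequality (5) gives

$$\sqrt N\,L_j\ge c. \tag{7}$$

*The two priors.* Let $S$ attain $\Lambda_j$ and write $w=w_{jS}$. After changing the signs of some variables we may assume that $w\ge0$. Note that $\|w\|\le1/\kappa$. By sorting the entries of $w$, we find $U\subseteq S\setminus\{j\}$ and $w_*\ge0$ such that $w_i\ge w_*$ on $U$ and

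$$w_*|U|\ge\frac{\Lambda_j-1/\kappa}{1+\log p}. \tag{8}$$

If $|U|$ is bounded by a constant then $\Lambda_j\le C\log p$, and inequality (7) suffices. We may therefore assume that $|U|$, and hence $p$, exceeds a large constant.

Put $a=a_*/\sqrt N$ with $a_*^2=(1-2\alpha)/4$, and put $M=2\lambda/\sqrt\kappa$. Define $x_i=a\xi_i$ on $U$, $x_i=M$ on $S\setminus U$ and $x_i=0$ off $S$. Let

$$\theta=\Sigma x+\lambda1_S.$$

Under the first prior all the $\xi_i$ have law $\pi_0$, and under the second they all have law $\pi_1$. Lemma 2 applies with $v_i=a_*e_i$. Under the first prior $x\ge0$, so $\beta(\theta)=x$ and $\beta_j=M$.

*The solution under the second prior.* Let $x+b$ be the projection of $x$, in the norm defined by $\Sigma$, onto the cone $\{u:u_U\ge0,\ u_{S^c}=0\}$. The optimality conditions state that $\mu=\Sigma_{SS}b_S$ is non-negative, vanishes off $U$ and satisfies $\mu^T(x+b)_S=0$.

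The means of $\pi_0$ and $\pi_1$ agree, so $E(x)$ belongs to the cone. By independence,

$$E(b^T\Sigma b)\le E\{(x-Ex)^T\Sigma(x-Ex)\}\le a^2p\le a_*^2\lambda^2.$$

Thus $b^T\Sigma b\le\lambda^2$ with probability at least $1-a_*^2$. On this event $\|\Sigma b\|_\infty\le\lambda$ and $\|b\|<M$, so $x+b\ge0$. The vector $\theta-\Sigma(x+b)=\lambda1_S-\Sigma b$ has entries in $[-\lambda,\lambda]$, and it equals $\lambda$ wherever $x+b$ is positive. By condition (2), $\beta(\theta)=x+b$. In particular

$$\beta_j=M+w^T\mu\ge M+w_*\|\mu\|_1.$$

Let $n_-$ be the number of negative $\xi_i$. Feasibility gives $b_i\ge a\ell^{-2}$ for each of them. Hence

$$\kappa\,n_-a^2\ell^{-4}\le b^T\Sigma b=\mu^Tb_S=-\mu^Tx_S\le a\ell^{-2}\|\mu\|_1.$$

By Chebyshev's inequality, $n_-\ge|U|/14$ with probability at least $1-28/|U|$. When both events occur,

$$\beta_j\ge M+\kappa a\,w_*|U|/(14\ell^2).$$

Inequality (5) now gives $\sqrt N\,L_j\ge c\,w_*|U|/\ell^2$. Combining this with inequalities (7) and (8) proves the lower bound. ∎

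## Appendix C: Proof of theorem 2

In this appendix $c$ and $C$ are absolute unless they carry a subscript.

### C.1. A hard linear system

We use the following form of the PCP theorem (Arora *et al.*, 1998; Feige, 1998). Consider Boolean formulae in which each clause is a disjunction of literals of three distinct variables, and each variable occurs in exactly five clauses. For some $c_0>0$, it is NP-hard to distinguish satisfiable formulae from those for which every assignment violates at least a fraction $c_0$ of the clauses. We call the latter *far*.

Given a formula with $n$ clauses, introduce a real unknown for each variable, and three further unknowns $s_k,s_k',t_k$ for each clause $k$. There are $m\le4n$ unknowns in all. A literal is an unknown or its negative, with 1 meaning true. Let $Q$ be the matrix of the $2n$ linear forms

$$(\text{sum of the literals of clause }k)-s_k-s_k'-t_k,\qquad t_k-n^{-1}\textstyle\sum_it_i.$$

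The first block has absolute row sums 6 and absolute column sums at most 5. The second block is a projection. Hence $\|Q\|^2\le31$. Put $T=I-Q^TQ/31$, so that $0\preceq T\preceq I$.

If the formula is satisfiable, take all $t_k=1$ and choose $s_k,s_k'\in\{\pm1\}$ to make the first forms vanish. This gives $x^*\in\{\pm1\}^m$ with $Tx^*=x^*$.

If the formula is far, put $\nu=c_0/24$. We claim that every $x\in\mathbb R^m$ with at most $\nu m$ entries outside $\{\pm1\}$ satisfies

$$\|x\|^2-\|Tx\|^2\ge\|Qx\|^2/31\ge\nu m/31. \tag{9}$$

The first inequality follows from $T^2\preceq T$. For the second, discard the at most $5\nu m$ clauses that involve an exceptional entry. Replacing $x$ by $-x$ if necessary, assume that $t_k=1$ for at least half of the remaining clauses. Pair each remaining $t_k=-1$ with a distinct $t_i=1$. Each pair contributes at least 2 to $\|Qx\|^2$ through the second block. Each remaining clause that has $t_k=1$ and is violated by the signs of $x$ contributes at least 4 through the first block. Therefore $6\nu m\le c_0n\le5\nu m+\|Qx\|^2$, as claimed.

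### C.2. The design

Fix a small rational $\eta>0$ and integers $n_0$ and $h$. Take a rooted tree of depth $hn_0$. A non-leaf vertex has four children if its depth is a multiple of $n_0$, and one child otherwise.

Each vertex carries an upper and a lower *layer*. A layer consists of $2m$ co-ordinates $(a',a'')\in\mathbb R^m\times\mathbb R^m$. Its *outer face* is $(a'+a'')/\sqrt2$ and its *inner face* is $(a'-a'')/\sqrt2$. The total number of co-ordinates satisfies $m4^h\le p\le8mn_04^h$.

We partition the faces into *links*, and define a symmetric matrix $V$ with one block for each link.

(a) The *inner link* of a vertex consists of its two inner faces. Its block maps each face to the other by $(1-\eta)T$.

(b) For a vertex with $d\in\{1,4\}$ children, an *outer link* consists of its lower outer face and the upper outer faces of its children. Its block maps the parent's face to each child's face, and each child's face to the parent's, by $(1-\eta)d^{-1/2}11^T/m$.

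(c) The upper outer face of the root, and the lower outer face of each leaf, form outer links by themselves, with zero blocks.

The matrix $V$ is rational in the original co-ordinates, and $\|V\|\le1-\eta$. Its Cayley transform

$$\Sigma=(I-V)(I+V)^{-1}$$

has eigenvalues in $[\eta/2,2/\eta]$.

Given $S\ni j$, let $J$ be diagonal with entries 1 on $S$ and $-1$ elsewhere. Let $a$ be the unique solution of

$$a=Jo+2e_j,\qquad o=Va. \tag{10}$$

Then $\|a\|\le2/\eta$. The vector $b=(a+o)/2$ vanishes off $S$, and $\Sigma b=(a-o)/2$ agrees with $e_j$ on $S$. Consequently

$$w_{jS}=b_S=(a-e_j)_S. \tag{11}$$

We regard $o$ as the wave arriving at a layer and $a$ as the wave leaving it. In a layer, call position $i$ *closed* if $J$ has equal signs on $a_i'$ and $a_i''$, and *open* otherwise. At a closed position, $J$ returns the $i$th entry of each face to the same face, up to sign. At an open position, $J$ exchanges the $i$th entries of the two faces and multiplies them by a sign, which can be chosen freely through $S$.

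### C.3. Satisfiable formulae

Let co-ordinate 1 be $a_1'$ in the upper layer of the root, and take $j=1$. Open every position. Use the signs $+1$ in that layer, so that $1\in S$, and the signs $x^*$ in all other layers.

Equation (10) is then solved by a wave that travels only downwards. The source places $\sqrt2e_1$ on both faces of the first layer, and the outer part meets a zero block. Since $x^{*T}Te_1=\pm1$, the wave leaving the lower outer face of the root has average entry $\pm\sqrt2(1-\eta)/m$.

At every later vertex, a constant vector $z1$ arrives. The upper layer turns it into $zx^*$, the inner link into $(1-\eta)zx^*$ and the lower layer into $(1-\eta)z1$. It follows that all co-ordinates of $a$ in the lower layer of a leaf have absolute value $(1-\eta)^{2hn_0+1}2^{-h}/m$. Each of the $4^h$ leaves has $m$ such co-ordinates in $S$. By equation (11),

$$\Lambda_1\ge2^h(1-\eta)^{2hn_0+1}. \tag{12}$$

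### C.4. Far formulae

Fix any $S$ and any $j\in S$, and let $v_0$ be the vertex containing $j$. Define the dissipation of a link $k$ by

$$D_k=\|a_k\|^2-\|o_k\|^2\ge\eta\|a_k\|^2.$$

Every layer that does not contain $j$ conserves energy: $a$ and $o$ have the same norm on it.

The vertices and outer links form a tree. Define the distance of a vertex $v\ne v_0$ as the number of outer links on the route from $v_0$ to $v$. The route enters $v$ through an outer link $k(v)$ at an outer face $f$. Let $k'(v)$ be the inner link of $v$, and define the flux

$$\Phi_v=\|o_f\|^2-\|a_f\|^2.$$

Summing the conservation identities over the layers of $v$ and of all vertices beyond it shows that $\Phi_v$ is the total dissipation of the links beyond $f$, including $k'(v)$. We claim that

$$\Phi_v\le C\eta^{-1/2}(D_{k(v)}+D_{k'(v)}). \tag{13}$$

Outer links emit only constant vectors, so $o_f=z1$ for some $z$, and $mz^2\le D_{k(v)}/\eta$. There are two cases.

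Suppose that at most $\nu m$ positions are closed in the layer of $f$. The wave leaving the inner face of this layer has entries $\pm z$ at all open positions. Inequality (9) gives $D_{k'(v)}\ge\nu mz^2/31\ge\nu\Phi_v/31$.

Suppose instead that more than $\nu m$ positions are closed. At those positions the entries of $a_f$ are $\pm z$. Write $a_f=\bar a1+a^\perp$ with $a^\perp$ orthogonal to 1. The outer link is a contraction that annihilates $a^\perp$, so

$$\nu m(|z|-|\bar a|)^2\le\|a^\perp\|^2\le D_{k(v)}.$$

It follows that

$$\Phi_v\le m(z^2-\bar a^2)\le2m|z|\,\big||z|-|\bar a|\big|\le2(\nu\eta)^{-1/2}D_{k(v)}.$$

This proves inequality (13).

Let $F_r$ be the sum of $\Phi_v$ over the vertices at distance $r$. It is non-increasing in $r$, and $F_1\le4/\eta^2$. For $v$ at distance $r\ge2$, the links $k(v)$ and $k'(v)$ are counted in $F_{r-1}$ but not in $F_{r+1}$. An outer link equals $k(v)$ for at most four vertices. Hence

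$$F_{r+1}\le F_r\le C\eta^{-1/2}(F_{r-1}-F_{r+1}),$$

which gives $F_r\le C_\eta\exp(-c\sqrt\eta\,r)$.

The co-ordinates of $a$ at distance $r\ge2$ have squared norm at most $F_{r-1}/\eta$. Branching links on a route are $n_0$ steps apart, so there are at most $Cm4^{r/n_0}$ such co-ordinates. Choose $n_0=\lceil C\eta^{-1/2}\rceil$ with $C$ sufficiently large. Equation (11) and the Cauchy–Schwarz inequality yield

$$\|w_{jS}\|_1\le C_\eta\sqrt m\sum_{r\ge0}2^{r/n_0}e^{-c\sqrt\eta\,r/2}\le C_\eta'\sqrt m. \tag{14}$$

### C.5. Completion of the proof

With this $n_0$, inequality (12) gives $\Lambda_1\ge c\,2^{h(1-C\sqrt\eta)}$. Fix $\eta$ so that $C\sqrt\eta\le\epsilon$, and let $h$ be the smallest integer with $4^h\ge m^{\lceil2/\epsilon\rceil}$. Then $p$ is polynomial in $m$, and $\Sigma$ is computable in polynomial time.

Multiply $\Sigma$ by $\eta/2$, so that its eigenvalues lie in $[\kappa,1]$ with $\kappa=\eta^2/4$. Satisfiable formulae give $\Lambda_1\ge c_\epsilon p^{1/2-3\epsilon/4}$. By inequality (14), far formulae give $\max_j\Lambda_j\le C_\epsilon p^{\epsilon/4}$. We may assume that $m$ is large, by taking disjoint copies of the formula. Theorem 1 and inequalities (6) then give cases (a) and (b) respectively. ∎

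## Appendix D: Proof of theorem 3

We reduce from the NP-complete problem of deciding whether a graph $\mathcal G$ on $m$ vertices has a cut with at least $r$ edges, where $1\le r\le m^2$. All limits are as $m\to\infty$, and we retain only sufficiently large $m$.

### D.1. The design and the parameters

Fix an integer $s\ge14$ with $(2s+1)\epsilon>13$. Put

$$n=m^{2s},\quad p=mn+m^2+1,\quad\delta=(m\ell)^{-6},\quad\Delta=q\ell^{-2}\sqrt{n/N},\quad\rho=\delta^2\Delta/8.$$

For large $m$ we have $\rho\ge\rho_p\ge4\tau_p$.

Write a coefficient vector as $(u,z,x)$. Here $u$ is co-ordinate 1, $z=(z_{vw})_{v,w\le m}$ and $x=(x_{vi})_{v\le m,\,i\le n}$. Let $g_v(x)=n^{-1/2}\sum_ix_{vi}$. Define a matrix $B$ and a vector $f$ by

$$(Bx)_{vw}=g_v-g_w,\quad f_{vw}=1\quad(v\ne w),\qquad(Bx)_{vv}=g_v,\quad f_{vv}=-m.$$

Then $\|B\|\le m^2$, $\|f\|\le m^2$ and $\|f\|_1\le2m^2$. Set

$$\Sigma_p=I-A,\qquad A=\delta\begin{pmatrix}0&f^T&0\\ f&0&B\\0&B^T&0\end{pmatrix}.$$

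This is a correlation matrix with $\|A\|\le2\delta m^2\to0$. It does not depend on the graph.

Given $(\mathcal G,r)$ and $\xi\in[-1,1]^{mn}$, let $\theta(\mathcal G,r,\xi)=\lambda1+t$, where $t=(t^u,t^z,t^x)$ is defined by

$$t^u=-\delta^2\Delta(r-\tfrac12),\qquad t^x=-N^{-1/2}\xi,\qquad t^z_{vw}=\begin{cases}-\delta\Delta&\text{if }v=w,\\0&\text{if }\{v,w\}\text{ is an edge},\\-\lambda&\text{otherwise.}\end{cases}$$

Let $\Theta_p$ consist of the points $\theta(\mathcal G,r,\xi)$ for which $\mathcal G$ has no cut with $r$ or more edges and all entries of $\xi$ lie in the support of $\pi_0$.

We also allow perturbations $\zeta=\zeta'+\zeta''$ with $\|\zeta'\|\le\rho$ and $\|\zeta''\|_\infty\le2\tau_p$. Consider the contraction equation

$$\beta=(t+\zeta+A\beta)_+. \tag{15}$$

Its solution satisfies $\|\beta\|\le2\|(t+\zeta)_+\|\le C\lambda\sqrt\ell$, so $\|A\beta\|=o(\lambda)$. Every entry of $t+\zeta+A\beta$ is therefore at least $-2\lambda$. It follows that the solution satisfies condition (2) and equals $\beta(\theta+\zeta)$. The same bounds show that $z_{vw}=0$ whenever $v\ne w$ and $\{v,w\}$ is not an edge. They remain valid if $u$ is fixed at 0 and its equation is dropped.

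For $g\ge0$ define

$$\Psi(g)=\sum_{\text{edges }\{v,w\}}|g_v-g_w|-m\sum_v(g_v-\Delta)_+.$$

Truncating $g$ at $\Delta$ does not decrease $\Psi$, and $\Psi$ is convex on $[0,\Delta]^m$. Hence its maximum is $\Delta$ times the size of a maximum cut. Moreover, whenever $\delta\|Bx\|\le\lambda$,

$$f^T(t^z+\delta Bx)_+=\delta\,\Psi\{g(x)\}. \tag{16}$$

### D.2. Proof of part (a)

Let $\theta\in\Theta_p$. Set $u=0$ and solve the remaining equations in (15) for $z$ and $x$. Since $x\ge0$, we have $\Psi\{g(x)\}\le(r-1)\Delta$. Using equation (16) and $\|\zeta\|_\infty\le3\rho/2$, we obtain

$$t^u+\zeta^u+\delta f^Tz\le-\tfrac12\delta^2\Delta+(1+\delta\|f\|_1)\|\zeta\|_\infty\le-4\rho+3\rho<0.$$

The equation for $u$ therefore holds too, and $\beta_1(\theta+\zeta)=0$ for every allowed $\zeta$.

Now let the true parameter be within distance $\rho_p$ of $\theta$. With probability tending to 1, $\hat\theta$ is within $\tau_p$ of it in the maximum norm. On that event $\hat\theta$, and every point in the definition of $I^*$, has the form $\theta+\zeta$. This proves part (a).

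### D.3. Proof of part (b)

Suppose that a vertex set $W$ defines a cut of $\mathcal G$ with at least $r$ edges. We compare two priors on $\theta(\mathcal G,r,\xi)$. Under the first, all entries of $\xi$ have law $\pi_0$. Then $t\le0$, so $\beta=0$. Under the second, $\xi_{vi}$ has law $\pi_1$ if $v\in W$ and law $\pi_0$ otherwise. Lemma 2 applies with the directions $-\Sigma_p^{-1}e_i$, so the two marginal laws of the data are within $C/p$.

Under the second prior let $x^0=(t^x)_+$. For $v\notin W$ we have $g_v(x^0)=0$. For $v\in W$, $g_v(x^0)$ is a scaled binomial variable with mean $\Delta$ and standard deviation at most $\Delta\sqrt{7/n}$. The function $\Psi$ is $2m$-Lipschitz in each argument. Therefore

$$\Psi\{g(x^0)\}\ge r\Delta-o_P(\Delta). \tag{17}$$

It remains to control the feedback in equation (15), with $\zeta=0$. We have $\|\beta\|\le2\|x^0\|\le14\sqrt m\,\Delta$. Since $t^z\le0$ and $t^u\le0$, we obtain in turn

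$$\|z\|\le C\delta m^{5/2}\Delta,\qquad u+\|x-x^0\|\le C\delta^2m^{9/2}\Delta,$$

$$\|z-(t^z+\delta Bx^0)_+\|\le C\delta^3m^{13/2}\Delta.$$

By expressions (16) and (17), with probability tending to 1,

$$\beta_1=u\ge\delta^2\big[\Psi\{g(x^0)\}-(r-\tfrac12)\Delta-C\delta^2m^{17/2}\Delta\big]\ge\rho.$$

Inequality (5) shows that, under the first prior, every honest interval satisfies

$$P(|I|\ge\rho_p)\ge1-2\alpha-o(1). \tag{18}$$

The error term is uniform over all instances that have a cut with at least $r$ edges.

The first prior does not involve $W$, so it can be sampled without knowing a cut. Given any instance $(\mathcal G,r)$, draw $\xi$ from it, simulate the data, compute $I$, and accept if $|I|\ge\rho_p$. The rounded data can be simulated in polynomial time with total variation error $o(1)$.

If the required cut exists, the acceptance probability obeys inequality (18). If it does not exist, the sampled parameter lies in $\Theta_p$. Were the limit superior in part (b) smaller than $1-2\alpha$, the two acceptance probabilities would be separated by a constant for all large $m$. Repetition would then decide the maximum cut problem with bounded error in polynomial time, and so NP $\subseteq$ BPP. ∎
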